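# Scheduling Multi-Server Jobs with Maximum Delay within a Logarithmic Factor of the Best Static Reservation

Claude

*Autonomous unpublished manuscript*

**Abstract**—The speed of a multi-server job is its parallel computation gain minus its communication overhead. Online learning can match the per-slot reward of the best static resource reservation up to $O(\sqrt T)$ regret, but this does not bound how long jobs wait when unfinished work is carried over. We compare the *maximum job delay* with that of the best static reservation in hindsight. There are $L$ job types, and at most one unit-size job of each type arrives in each of $T$ slots. Allocations are divisible and may change in every slot, and the feasible speeds form a known convex, down-closed region. Arrivals are otherwise arbitrary, and the scheduler has no spare capacity. We design an algorithm, BidSched, that makes one weighted projection per slot. Its competitive ratio is $O(\log(LT))$, and it is $O\big(\sqrt{\log L\cdot\log(LT)}\big)$ when $L\ge\ln^2T$. If also $T\ge\ln^2L$, the latter ratio is optimal up to a constant in the worst case over regions, even among randomized schedulers. By contrast, MaxWeight can have ratio $\Omega(T^{1/3})$ with two job types. For deterministic schedulers, some dependence on $T$ is unavoidable in the worst case even with six job types.

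**Index Terms**—Multi-server job, online scheduling, job delay, static reservation, competitive analysis.

## 1 Introduction

Distributed training and graph computation jobs occupy several kinds of resources on several machines at once. Zhao et al. [1] model such *multi-server jobs* by a concave parallel computation gain minus a dominant communication overhead. They show that online gradient ascent has $O(\sqrt T)$ regret against the best static reservation, whatever the arrivals are.

The gain in [1] stands for a shorter job completion time. However, every slot is scored separately, and work left unfinished has no later cost. This leaves open the question behind the model: *can a scheduler that knows nothing about the arrivals finish jobs almost as quickly as the best reservation chosen in hindsight?* There are three difficulties.

- *Lost service may never be recovered.* The best reservation can run the cluster at full load, so that nothing is left for catching up.
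- *Reacting to the queues is costly.* Under diminishing returns, alternating between two allocations yields less than holding their average. A scheduler that follows every fluctuation pays this difference again and again.
- *Arrivals reveal only lower bounds on the needed speeds.* A job type can stay quiet for a long time and then ramp up. Past averages therefore do not identify the reservation.

Existing guarantees avoid at least one of these difficulties. They assume declared arrival rates or spare capacity, or they contain constants that depend on a fixed finite set of schedules [3]. We determine the optimal guarantee that holds uniformly over convex speed regions, for all but very unbalanced values of $L$ and $T$. Put

$$\Lambda=\ln\big(8L\ln(eT)\big),\qquad \mathcal H=\mathcal H(L,T)=\sqrt{\Lambda(\Lambda+\ln T)} .$$

For unit-size jobs, divisible allocations and a known horizon, our contributions are as follows.

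- We propose BidSched, whose maximum delay is at most $50\mathcal H$ times that of the best static reservation (Theorem 2). The bound does not depend on the numbers of instances and resource types, or on the shape of the concave gains.
- We prove a matching lower bound when $L\ge\ln^2T$ and $T\ge\ln^2L$ (Theorem 3). In this range, the optimal worst-case ratio is $\Theta\big(\sqrt{\ln L\cdot\ln(LT)}\big)$. Moreover, no deterministic scheduler has a ratio bounded in terms of $L$ alone, even for $L=6$ (Theorem 4).
- We separate learning from the standard queue-based rules. With two job types and square-root gains, MaxWeight [2] has ratio $\Omega(T^{1/3})$. Every deterministic rule that uses only the current job counts has ratio $\Omega(T^{1/5})$ (Proposition 3).

Sec. 2 formulates the problem. Sec. 3 presents the algorithm, its analysis and its extensions. Sec. 4 proves the lower bounds, Sec. 5 discusses related works, and Sec. 6 concludes.

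## 2 Bipartite Scheduling with Delays

Key notations are listed in Tab. 1. For a sequence $a$, we write $a[s,t]=\sum_{v=s}^t a(v)$. Inequalities between vectors are coordinatewise.

**Table 1.** Key notations.

| Notation | Description |
|---|---|
| $L$, $T$ | Number of job types (ports), and arrival horizon |
| $\mathcal P$ | Region of feasible speed vectors |
| $x_l(t)$, $\mu_l(t)$, $Q_l(t)$ | Arrival, speed and backlog of port $l$ |
| $\rho_l(t)$, $\sigma_l(t)$ | Speed floor and burst allowance |
| $W_l(t)$, $M_l(t)$, $p_l(t)$ | Wealth, cumulative stake and bid |
| $\mathrm{OPT}$ | Maximum delay of the best static reservation |

### 2.1 Computation-Communication Tradeoff

As in [1], port $l$ may use a set $\mathcal R_l$ of computing instances. An allocation $y$ gives it $y^k_{(l,r)}$ units of resource $k$ on instance $r$. The request and capacity constraints define a polytope $\mathcal Y$. The speed of port $l$ is

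$$q_l(y)=\sum_k f_k\Big(\sum_{r\in\mathcal R_l}y^k_{(l,r)}\Big)-\max_k\Big\{\beta_k\sum_{r\in\mathcal R_l}y^k_{(l,r)}\Big\},\tag{1}$$

where $\beta_k\ge0$ and each $f_k$ is continuous and concave with $f_k(0)=0$. Since $q_l$ is concave, the *speed region*

$$\mathcal P=\{\mu\in[0,1]^L:\ \mu\le q(y)\text{ for some }y\in\mathcal Y\}$$

is compact and convex. It is also down-closed: $0\le\mu'\le\mu\in\mathcal P$ implies $\mu'\in\mathcal P$.

From now on, $\mathcal P\subseteq[0,1]^L$ is *any* compact, convex, down-closed set that contains a strictly positive vector. In particular, the separability assumption of [1] is not needed.

### 2.2 Online Scheduling with Backlogs

In slot $t\le T$, port $l$ receives $x_l(t)\in\{0,1\}$ jobs, each with one unit of work. A constant speed of $1$ finishes every job on arrival, so the cap on speeds does not weaken a static reservation.

The scheduler knows $\mathcal P$ and $T$. It observes $x(t)$ and chooses $\mu(t)\in\mathcal P$. Each port serves its jobs in arrival order, and service continues after slot $T$. With $Q_l(0)=0$, the backlog is

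$$Q_l(t)=\big(Q_l(t-1)+x_l(t)-\mu_l(t)\big)^+=\max_{s\le t}\big(x_l[s,t]-\mu_l[s,t]\big)^+.\tag{2}$$

The *delay* of a job is the number of slots from its arrival through its completion, both included. Since speeds are at most $1$, a backlog of $B$ forces a delay of at least $B$.

### 2.3 Delay Minimizing

A *static reservation* uses the same $\mu\in\mathcal P$ in every slot. Let $\mathrm{OPT}$ be the least maximum delay of a static reservation on the given arrivals. The *competitive ratio* of a scheduler is the supremum, over nonzero arrival sequences, of its expected maximum delay divided by $\mathrm{OPT}$.

We study the maximum delay because no comparable guarantee exists for the total delay. To see this, let $\mathcal P=\{\mu\in[0,1]^2:\mu_1+\mu_2\le3/2\}$. Feed both ports for $\lfloor\sqrt T\rfloor$ slots, and then feed one randomly chosen port in every slot. Its expected backlog is $\Omega(\sqrt T)$ and cannot decrease before slot $T$, so the expected total delay is $\Omega(T^{3/2})$. Reserving speed $1$ for that port and $1/2$ for the other gives total delay $O(T)$.

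## 3 Online Bidding for Reservations

### 3.1 Preliminaries

**Definition 1.** *Envelope.* An envelope consists of nondecreasing vector sequences $\rho(t)\in\mathcal P$ and $\sigma(t)\ge\mathbf 1$, both known in slot $t$, such that

$$x_l[s,t]\le\rho_l(t)(t-s+1)+\sigma_l(t)\qquad\text{for all } l \text{ and } s\le t.\tag{3}$$

For example, suppose the arrivals obey leaky-bucket constraints [5] with known bursts $\sigma_l\ge1$ and an unknown rate vector in $\mathcal P$. Then the least rates consistent with the arrivals so far give an envelope.

Delay targets also give an envelope. For positive integers $D=(D_l)$, define the *floor*

$$\rho^D_l(t)=\max_{s\le v\le t}\frac{x_l[s,v]}{v-s+D_l}.$$

A similar running lower bound appears in dynamic bandwidth allocation [4].

**Proposition 1.** *Floors.*

(i) A static reservation $\mu$ gives every type-$l$ job delay at most $D_l$, for all $l$, if and only if $\mu\ge\rho^D(T)$.

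(ii) As long as $\rho^D(t)\in\mathcal P$, the sequences $\rho^D$ and $\sigma_l=\max\{1,D_l\rho^D_l\}$ form an envelope. From the first arrival at port $l$ onward, $\sigma_l=D_l\rho_l^D$.

*Proof.* For (i), the jobs that arrive in $[s,v]$ must be processed during the $v-s+D_l$ slots from $s$ to $v+D_l-1$. This proves necessity. Conversely, if $\mu\ge\rho^D(T)$, then (2) gives $Q_l(t)\le(D_l-1)\mu_l$. This work is finished within $D_l-1$ further slots.

For (ii), monotonicity and (3) follow from the definition of the floor. A single arrival makes $\rho^D_l\ge1/D_l$. ∎

### 3.2 The Bidding Policy

The policy always serves each port at least at its floor. The floor lags behind the arrivals, so the ports bid for additional speed.

**Definition 2.** *The Bidding Policy.* Given an envelope, let $\kappa=\Lambda/(8\mathcal H)\le1/8$. Every port starts with $W(0)=M(0)=1$ and $p(0)=G(0)=\rho(0)=0$. In slot $t$, each port sets $\Delta(t)=\rho(t)-\rho(t-1)$ and

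$$\begin{aligned}M(t)&=M(t-1)+p(t-1),\\ V(t)&=\max\{1,\ W(t-1)-p(t-1)G(t-1)\},\\ W(t)&=V(t)+M(t)\Delta(t).\end{aligned}\tag{4}$$

The scheduler uses the weighted projection

$$\mu(t)=\mathop{\arg\min}_{\mu\in\mathcal P,\ \mu\ge\rho(t)}\ \sum_l\frac{M_l(t)}{\sigma_l(t)}\Big(\mu_l-\rho_l(t)-\frac{W_l(t)}{M_l(t)}\Big)^2.\tag{5}$$

Each port then records its additional speed and its bid:

$$G(t)=\mu(t)-\rho(t),\qquad p(t)=\frac{\kappa\big(W(t)-M(t)G(t)\big)}{\sigma(t)}.\tag{6}$$

For the model (1), problem (5) is a convex program in $(\mu,y)$.

A bid $p$ is a bet that pays $p(\nu-\mu)$, where $\nu$ is the floor that the port eventually reaches. When the floor rises by $\Delta$, all earlier bets together gain $M\Delta$. We will show that the projection prevents the ports from winning in total, while a port with a large backlog must have become exponentially wealthy. Using wealth to certify a deviation is the idea of coin betting [6]. Coordinating the ports through prices follows [7].

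When no delay targets are given, BidSched learns a common target by doubling.

> **Algorithm 1: BidSched**
>
> 1. Set $D\leftarrow1$ for all ports, and initialize as in Definition 2.
> 2. For $t=1,\dots,T$:
>    - Observe $x(t)$, and compute $\rho^D(t)$ from the entire history.
>    - While $\rho^D(t)\notin\mathcal P$, double $D$ and reset the stored values $(W,M,p,G,\rho)$ of every port to $(1,1,0,0,0)$.
>    - Apply (4)–(6) with the envelope of Proposition 1.
> 3. After slot $T$, use the speeds $\rho^D(T)$.

### 3.3 Delay Analysis

**Theorem 1.** *Backlog Upper Bound.* Run the bidding policy with any envelope for at most $T$ slots. For every port $l$ and all slots $s\le t$ of the run,

$$x_l[s,t]-\mu_l[s,t]\le11\,\mathcal H\,\sigma_l(t).$$

In particular, a run that starts with empty queues has $Q_l(t)\le11\mathcal H\sigma_l(t)$.

*Proof.* We drop the port index, and the slot index where it is clear. Since $\mathcal P$ is down-closed, the minimizer in (5) has $0\le G\le W/M$. Hence $p\ge0$ and $M$ is nondecreasing. Also $1\le V(t+1)\le W(t)$. Define

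$$\theta=\frac{\sigma M}{\kappa W},\qquad g=\frac{MG}{W}\in[0,1],\qquad z=\frac g\theta=\frac{\kappa G}{\sigma},\qquad J=\ln\frac WV\ge0 .$$

1) *Elementary bounds.* By (4), the ratio $W/M$ increases by at most $\Delta$ in each slot. Thus $W/M\le1+\rho\le2$, and $\theta\ge1/(2\kappa)\ge4$. Equation (6) gives

$$\frac pM=\frac{1-g}{\theta}\le\frac14,\qquad \frac{pG}W=z(1-g)\le\frac1{16}.\tag{7}$$

Since $\ln(1+u)\ge7u/8$ on $[0,1/4]$,

$$\frac{p(t)}{M(t)}\le\frac87\ln\frac{M(t+1)}{M(t)}.\tag{8}$$

From one slot to the next, the ratio $M/W$ increases by at most

$$\frac{M+p}{W-pG}-\frac MW=\frac{p(1+g)}{W-pG}=\frac{\kappa(1-g^2)W}{\sigma(W-pG)}\le\frac{16\kappa}{15}<1 .$$

It is at most $1$ in the first slot. Therefore

$$M(t)\le T\,W(t).\tag{9}$$

2) *The upper bound on wealth.* Fix $t$ and put $\nu=\rho(t)$. This vector is feasible in (5) in every slot $v\le t$. First-order optimality gives

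$$\sum_l p_l(v)\big(\nu_l-\mu_l(v)\big)\le0.\tag{10}$$

For one port, let

$$R(v)=W(v)+M(v)\big(\nu-\rho(v)\big),\qquad I(v)=V(v+1)-W(v)+p(v)G(v).$$

Here $I(v)$ is the wealth added by the maximum in (4). Substituting (4) gives

$$R(v+1)=R(v)+p(v)\big(\nu-\mu(v)\big)+I(v).\tag{11}$$

Moreover, $R(1)=1+\nu\le2$ and $R(t)=W(t)$.

If $I(v)>0$, then $W-pG<1$, so $W<16/15$ by (7). In that case $I\le pG\le pW/M\le\frac{16}{15}p/M$. By (8), we have $I(v)\le2\ln(M(v+1)/M(v))$ in every slot. Summing (11) over $v<t$ and over the ports, and using (9) and (10), we obtain

$$\sum_lW_l(t)\le\sum_l\big(2+2\ln M_l(t)\big)\le2L\ln(eT)+\frac2e\sum_lW_l(t).$$

The last step uses $\ln W\le W/e$. Since $1-2/e>1/4$,

$$\sum_lW_l(t)\le8L\ln(eT)=e^\Lambda.\tag{12}$$

Now (7), (9) and (12) give $M(t+1)\le\frac54Te^\Lambda$. With (8) and $\Lambda>2$, it follows that

$$\sum_{v\le t}\frac{p(v)}{M(v)}\le\frac32(\Lambda+\ln T).\tag{13}$$

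3) *The upper bound on arrivals.* We have $\sigma(v)\ge\sigma(v-1)$ and $W(v)\le e^{J(v)}W(v-1)$. Together with (7), these give

$$\theta(v)\ge e^{-J(v)}\big(\theta(v-1)+1-g(v-1)\big)\ge\big(1-\omega(v)\big)\big(\theta(v-1)+1\big),\tag{14}$$

where

$$\omega(v)=1-e^{-J(v)}\big(1-z(v-1)\big)\le J(v)+z(v-1).$$

For the analysis only, split $[s,t]$ into random pieces. Independently for each $v\in\{s+1,\dots,t\}$, cut just before $v$ with probability $\omega(v)$. Let $n(v)$ be the number of slots before $v$ in its piece. Then $n(s)=0$ and

$$\mathbb En(v)=\big(1-\omega(v)\big)\big(\mathbb En(v-1)+1\big).$$

By (14) and induction, $\mathbb En(v)\le\theta(v)$.

On a piece $[s',t']$, inequality (3) reads

$$x[s',t']\le\sigma(t')+\rho[s',t']+\sum_{v=s'}^{t'}n(v)\Delta(v).$$

Summing over the pieces and taking expectations,

$$x[s,t]\le\rho[s,t]+\sigma(t)+\sum_{v=s+1}^t\big(\theta(v)\Delta(v)+\sigma(v-1)\omega(v)\big).$$

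By (4), $\theta\Delta=(\sigma/\kappa)(1-e^{-J})\le\sigma J/\kappa$. Also $\sigma(v-1)\omega(v)\le\sigma(v)J(v)+\kappa G(v-1)$. Subtracting $\mu[s,t]=\rho[s,t]+G[s,t]$ and using $G=\sigma z/\kappa\ge0$, we get

$$x[s,t]-\mu[s,t]\le\sigma(t)+\frac1\kappa\sum_{v=s+1}^t\sigma(v)\big((1+\kappa)J(v)-(1-\kappa)z(v)\big).\tag{15}$$

4) *Combining the bounds.* Let $\lambda=-\ln(1-z(1-g))$. By (4) and (7), $V(v+1)\ge V(v)e^{J(v)-\lambda(v)}$. Since $1\le V\le e^\Lambda$, every $s'\le t$ satisfies

$$J[s',t]\le\lambda[s',t]+\Lambda.\tag{16}$$

Because $z\le g/4$,

$$\lambda\le\frac{z(1-g)}{1-g/4}\le z\Big(1-\frac{3g}4\Big).$$

Consequently,

$$(1+\kappa)\lambda-(1-\kappa)z\le\frac g\theta\Big(2\kappa-\frac{3g}4\Big)\le2\kappa^2\,\frac pM.\tag{17}$$

For the last inequality, the middle expression is at most $4\kappa^2/(3\theta)$. It is positive only if $g<8\kappa/3\le1/3$, and then $p/M\ge2/(3\theta)$.Since $\kappa^2(\Lambda+\ln T)=\Lambda/64$, inequalities (13), (16) and (17) show that, for every $s'\le t$,

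$$\sum_{v=s'}^t\big((1+\kappa)J(v)-(1-\kappa)z(v)\big)\le(1+\kappa)\Lambda+3\kappa^2(\Lambda+\ln T)\le\frac54\Lambda .$$

The sequence $\sigma$ is positive and nondecreasing. Hence the sum in (15) is a nonnegative combination of these suffix sums, with total weight at most $\sigma(t)$. The right side of (15) is therefore at most

$$\sigma(t)\Big(1+\frac{5\Lambda}{4\kappa}\Big)=\sigma(t)(1+10\mathcal H)\le11\mathcal H\sigma(t).$$

The backlog bound follows from (2). ∎

For the envelope of Proposition 1, the theorem gives

$$x_l[s,t]-\mu_l[s,t]\le11\mathcal HD_l\,\rho^D_l(t).\tag{18}$$

This also holds before the first arrival at port $l$, when the left side is nonpositive.

**Theorem 2.** *Delay Upper Bound.*

(i) Suppose targets $(D_l)$ are given and some static reservation meets all of them. Then the bidding policy, followed after slot $T$ by the speeds $\rho^D(T)$, gives every type-$l$ job delay at most $12\mathcal HD_l$.

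(ii) On every arrival sequence, the maximum delay of BidSched is at most $50\mathcal H\cdot\mathrm{OPT}$.

*Proof.* (i) Consider a job that arrives in slot $t$. By (18), $Q_l(t)\le11\mathcal HD_l\rho_l^D(t)$. Every later speed of the port is at least $\rho^D_l(t)$. The delay is thus at most $11\mathcal HD_l+2\le12\mathcal HD_l$.

(ii) Let $D^*$ be the final target. By Proposition 1, a target is doubled only if it is smaller than $\mathrm{OPT}$. Hence $D^*<2\,\mathrm{OPT}$.

Fix a port and a job that arrives there in slot $t$. Put $m=\rho^{D^*}(t)>0$. Every speed of the port from slot $t$ onward is at least $m$. Let $Q^m$ be the backlog under the constant speed $m$, and let $Z=(Q-Q^m)^+$. By (2), $Z$ does not increase in a slot with $\mu\ge m$.

A *phase* is a maximal interval with the same target $D$. Within a phase, the slots $v\le t$ with $\rho^D(v)<m$ form an initial interval $[v_0,v_1]$, possibly empty. Only these slots can increase $Z$.

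If this interval is nonempty, then $\rho^D(v_0-1)<m$, so $Q^m(v_0-1)\le Dm$. By (2) and (18),

$$Z(v_1)\le Q(v_1)\le Q(v_0-1)+11\mathcal HDm\le Z(v_0-1)+(11\mathcal H+1)Dm .$$

The targets of all phases sum to less than $2D^*$, and $Q^m(t)\le D^*m$. Thus $Q(t)\le(22\mathcal H+3)D^*m$. The delay is at most $(22\mathcal H+5)D^*\le50\mathcal H\cdot\mathrm{OPT}$. ∎

### 3.4 Extending to Larger Jobs and Unbounded Horizons

*Integer job sizes.* Suppose up to $A$ units of work arrive at each port per slot, in jobs of known integer sizes, and let $\mathcal P\subseteq[0,A]^L$. Divide each slot into $A$ subslots with region $\mathcal P/A$, and release at most one unit per subslot.

By Proposition 1, a static delay of $D$ slots becomes at most $3AD$ subslots. Simulate BidSched on the subslots, and use the sum of their speed vectors in each slot. This sum lies in $\mathcal P$, and the real backlog at the end of each slot is at most the simulated one. The ratio is therefore $O(\mathcal H(L,AT))$.

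*Spare capacity.* Return to unit jobs, and let them arrive forever. Suppose a reservation in $\mathcal P/(1+\varepsilon)$ meets a known common target $D$, where $0<\varepsilon\le1$. Let $T_0$ be the least positive integer with $\varepsilon T_0\ge11\mathcal H(L,T_0)D$.

Run the bidding policy on $\mathcal P/(1+\varepsilon)$ in frames of length $T_0$, computing the floors from the entire history. Add $\varepsilon\rho^D(t)$ to its speeds; the result lies in $\mathcal P$ by convexity.

By (18), the added service in a full frame covers the excess arrivals of the preceding frame. In any interval, only the last two frames remain uncovered. Thus $Q_l(t)\le22\mathcal H(L,T_0)D\rho^D_l(t)$, and every delay is at most

$$23\,\mathcal H(L,T_0)\,D=O\big(D\log(2LD/\varepsilon)\big).$$

### 3.5 Extending to Gang Scheduling

Let $\mathcal S\subseteq\{0,1\}^L$ describe the sets of ports whose jobs can be launched together. It is closed under taking subsets, and a launched job takes one slot. If time-sharing within a slot is allowed, Theorem 2 applies to $\mathcal P=\operatorname{conv}\mathcal S$.

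If each slot must use a single element of $\mathcal S$, we round by a standard linear-dependence argument (cf. [8]). Stay idle for the first $L$ slots. The service owed to the fractional schedule then lies in $L\mathcal P$.

Adding the next $\mu(t)$ gives a point of $(L+1)\mathcal P$. By Carathéodory's theorem, it is a nonnegative combination of at most $L+1$ elements of $\mathcal S$ with total weight $L+1$. Launch an element of weight at least $1$. The owed service is again in $L\mathcal P$.

Each port therefore loses at most $L$ units of service in any interval. Under the assumptions of Theorem 2(i), and since $\rho_l^D\ge1/D_l$ after an arrival, the delay is at most $(12\mathcal H+2L)D_l$. For a general $\mathcal S$, the projection and the decomposition may be computationally hard.

## 4 Lower Bounds

Throughout this section, *feeding* a port with cumulative work $A(t)$ means releasing $\lfloor A(t)\rfloor-\lfloor A(t-1)\rfloor$ jobs in slot $t$. We always have $A(0)=0$, and the increments of $A$ lie in $[0,1]$.

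### 4.1 Queue-Based Baselines

Let two ports share one unit of resource, with speeds $\sqrt{y_l/2}$. Then $\mathcal P=\{\mu\ge0:\|\mu\|_2\le1/\sqrt2\}$. On this region, BidSched has ratio $O(\sqrt{\log T\log\log T})$.

**Proposition 2.** *MaxWeight.* On this region, the rule that maximizes $\langle B,\mu\rangle$, where $B=Q(t-1)+x(t)$, has ratio $\Omega(T^{1/3})$.

*Proof.* Send one job per slot, alternating between the ports. The reservation $(1/2,1/2)$ has delay $2$. MaxWeight uses $\mu=B/(\sqrt2\|B\|_2)$, and $\mu\le B$ because $\|B\|_2\ge1$.

Put $S=B_1+B_2$ and $d=B_1-B_2$. From one slot to the next, $S$ increases by

$$1-(1+d^2/S^2)^{-1/2}\ge d^2/(4S^2).$$

Also $d(t+1)=\alpha_td(t)\pm1$ with $\alpha_t\in[0,1]$. Hence $|d(t)|+|d(t+1)|\ge1$. Every two slots, $S$ therefore increases by at least $1/(16S(T)^2)$. This gives $S(T)=\Omega(T^{1/3})$. ∎

**Proposition 3.** *Job-Count Rules.* On the same region, every deterministic scheduler whose decision is a fixed function of the numbers of unfinished jobs has ratio $\Omega(T^{1/5})$.

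This class contains proportional fairness and dominant resource fairness [9] among the unfinished jobs.

*Proof.* Put $n=\lfloor cT^{1/5}\rfloor$ for a small constant $c$. While both counts are at most $n$, the scheduler uses at most $(n+1)^2$ speed vectors. Some unit vector $u\ge(1/2,1/2)$ makes an angle $\Omega(n^{-2})$ with every nonzero one of them. All of them then satisfy $\langle u,\mu\rangle\le1/\sqrt2-\Omega(n^{-4})$.

Feed the ports at the constant rates $u/\sqrt2\in\mathcal P$, so that $\mathrm{OPT}=O(1)$. If the counts never exceeded $n$, we would have $\langle u,Q(T)\rangle\ge\Omega(T/n^4)-2>2n$, a contradiction. So some port holds more than $n$ jobs. ∎

### 4.2 Optimality of the Ratio

The regions in the next two theorems are down-closed polytopes. Each can be written as $\{\mu\ge0:\mathbf A\mu\le\mathbf c\}$ with $\mathbf A\ge0$, which describes job types that consume resources in fixed proportions. We do not claim that they have the particular form (1).

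We need a version of a known fact about random sign matrices [10].

**Proposition 4.** *Sign Vectors.* There is an absolute constant $C\ge2$ with the following property. For integers $1\le b\le N$, there is a set of at most $NC^b$ vectors $h\in\{\pm1\}^N$ such that, for every $c\in\mathbb R^N$, some $h$ in the set satisfies

$$\langle h,c\rangle\ge\tfrac13\sqrt{b/N}\,\|c\|_1.\tag{19}$$

*Proof.* Split the coordinates into $b$ blocks of size at most $2N/b$, and draw $h$ uniformly. The fourth moment of a Rademacher sum is at most three times its squared variance. By symmetry and the Paley–Zygmund inequality, a block $B$ contributes at least $\|c_B\|_2/2$ with probability at least $3/32$.

The blocks are independent, and $\|c_B\|_2\ge\sqrt{b/(2N)}\,\|c_B\|_1$. So (19) holds with probability at least $\delta=(3/32)^b$.

The $\epsilon$-net theorem [11] states that, for a set system of VC dimension $d$ and any probability measure, some $O((d/\delta)\log(2/\delta))$ points meet every set of measure at least $\delta$. Condition (19) defines a halfspace, so $d\le N+1$, and the claim follows. ∎

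**Theorem 3.** *Delay Lower Bound.* Let $L$ and $T$ be sufficiently large, with $L\ge\ln^2T$ and $T\ge\ln^2L$. There is a polytope $\mathcal P$ on which every randomized scheduler has ratio $\Omega\big(\sqrt{\ln L\cdot\ln(LT)}\big)$. This holds even under the promise $\mathrm{OPT}\le13$.

*Proof.* Ports that a construction does not use receive no jobs and have no constraint other than $\mu_l\le1$.

1) *The case $T\ge L$.* Put $N=\lfloor\log_2T\rfloor$ and $b=\lfloor\log_C(L/N)\rfloor$. Then $1\le b\le N$ and $b=\Omega(\ln L)$. Assign one port $l$ to each vector $h_l$ of Proposition 4.

For $k=1,\dots,N$, let $\gamma_k=2^{-k-2}$ and $\tau_k=2^k$. Let $\mathcal P$ be the down-closure of the vectors

$$\nu_l(u)=\frac12+\sum_k\gamma_ku_kh_{lk},\qquad u\in[-1,1]^N.$$

Draw $\xi\in\{\pm1\}^N$ uniformly, and feed port $l$ with

$$A_l(t)=\frac t2+\sum_k\gamma_k\xi_kh_{lk}\psi_k(t),\qquad \psi_k(t)=\min\{t,\ 2(t-\tau_k)^+\}.\tag{20}$$

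The increments lie in $[0,1]$ because $\sum_k\gamma_k<1/4$. The difference $t-\psi_k(t)$ lies in $[0,t]$ and vanishes when $\tau_k\le t/2$. Hence

$$|A_l(t)-t\nu_l(\xi)|\le t\sum_{k:\,\tau_k>t/2}\gamma_k\le1 .$$

It follows that $x_l[s,t]\le\nu_l(\xi)(t-s+1)+3$. Since $\nu_l(\xi)\ge1/4$, Proposition 1 gives $\mathrm{OPT}\le13$.

For each decision $\mu(t)$, select by a fixed rule some $u(t)$ with $\mu(t)\le\nu(u(t))$. Put

$$c_k=\gamma_k\sum_{t\le T}\big(\xi_k-u_k(t)\big).$$

Then $Q_l(T)\ge\langle h_l,c\rangle-2$.

Every term of $\xi_kc_k=\gamma_k\sum_t(1-\xi_ku_k(t))$ is nonnegative. For $t\le\tau_k$, the arrivals do not depend on $\xi_k$, so $u_k(t)$ is independent of $\xi_k$. Therefore $\mathbb E|c_k|\ge\gamma_k\tau_k=1/4$. By (19),

$$\mathbb E\max_lQ_l(T)\ge\frac{\sqrt{bN}}{12}-2=\Omega\big(\sqrt{\ln L\cdot\ln T}\big).$$

2) *The case $T<L$.* Put $b=\lfloor(\ln L)/2\rfloor$, and index the ports by the strings in $\{1,2,3,4\}^b$. Let $\operatorname{lcp}$ denote the length of the longest common prefix. Let $\mathcal P$ be the down-closed convex hull of the vectors

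$$\nu_l(\xi)=\frac12+\frac{\operatorname{lcp}(l,\xi)}{2b},\qquad\xi\in\{1,2,3,4\}^b.$$

Draw $\xi$ uniformly, and use $b$ stages of $2b$ slots each. This fits because $2b^2\le T$. In stage $k$, feed the ports with $\operatorname{lcp}(l,\xi)\ge k-1$ at rate $1/2+k/(2b)$. Feed the others at rate $1/2$.

The rate of port $l$ exceeds $\nu_l(\xi)$ in at most one stage, and by one unit of work in total. Hence $\mathrm{OPT}\le5$.

Through stage $k$, the arrivals depend only on the first $k-1$ letters of $\xi$. Given these letters, every fixed string $\xi'$ satisfies

$$\mathbb E\operatorname{lcp}(\xi,\xi')\le k-1+\sum_{j\ge1}4^{-j}=k-\tfrac23 .$$

So the expected speed of port $\xi$ in stage $k$ is at most $1/2+(k-2/3)/(2b)$. Its expected deficit is at least $2/3$ per stage, and its expected final backlog is at least $2b/3-1=\Omega(\ln L)$.

In both cases, some fixed $\xi$ attains the expected bound. ∎

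In the range of Theorem 3 we have $\Lambda=O(\ln L)$. Theorems 2 and 3 therefore match up to a constant.

### 4.3 A Fixed Number of Ports

For a fixed finite set of service vectors, the backlog of MaxWeight is bounded independently of $T$ by a constant multiple of the burst size [3]. One might hope for a scheduler whose constant depends only on $L$. The next theorem rules this out for deterministic schedulers.

**Theorem 4.** *No Horizon-Free Ratio.* For every $R$, there are a polytope $\mathcal P\subseteq[0,1]^6$ and a horizon $T$ on which every deterministic scheduler has ratio at least $R$.

*Proof.* Two ports will confine the scheduler to a shrinking set of reservations. The other four will play a planar balancing game [12].

1) *The tree.* Fix a large $N$, and then a small $\eta>0$ with $1/\eta$ an integer. Let $\Theta$ be a finite $\eta$-dense subset of the unit circle. Consider the prefix tree of the sequences $(e_1,\xi_1,\dots,e_N,\xi_N)$, where $e_k\in\Theta$ and $\xi_k=\pm1$.

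We label each leaf with a unit vector $c\ge(1/2,1/2)$. For a node $v$, let $c^v$ be the coordinatewise minimum of the labels below $v$. The labels can be chosen so that, for some finite $\Gamma$, every distribution on leaves with mean label $\bar c$ satisfies, at every node $v$,

$$\Pr(\text{the leaf is not below }v)\le\eta^N+\Gamma\max_j(c^v_j-\bar c_j)^+.\tag{21}$$

To do this, assign nested arcs to the nodes from the root downward. Give the children of a node distinct interior points of its arc, and then arcs of a small radius $\delta$ around these points. The label of a leaf is its point.

Let $u$ be the point of a child $v$. Every label not below $v$ has $\langle u,c\rangle\le1-\alpha$, for some $\alpha>0$ that stays fixed as $\delta\to0$. Also $\langle u,c^v\rangle\ge1-2\delta$. Hence

$$\alpha\Pr(\text{not below }v)\le1-\langle u,\bar c\rangle\le2\delta+2\max_j(c^v_j-\bar c_j)^+ .$$

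Taking $\delta\le\alpha\eta^N/2$ at each node proves (21).

2) *The instance.* Choose $\gamma\le1/8$ with $1/\gamma$ an integer and $\gamma\Gamma(\sqrt N+1)\le1$. Put $\gamma_k=\gamma\eta^k$, $\tau_k=1/\gamma_k$ for $k\ge1$, $\tau_0=0$ and $T=\tau_N$.

For a leaf, let $w^{(k)}=\sum_{j\le k}\gamma_j\xi_je_j$ and $w=w^{(N)}$. Its speed vector is

$$\big(\tfrac12+w_1,\ \tfrac12-w_1,\ \tfrac12+w_2,\ \tfrac12-w_2,\ c_1,\ c_2\big).$$

Let $\mathcal P$ be the down-closed convex hull of these vectors.

Stage $k$ consists of the slots in $(\tau_{k-1},\tau_k]$. We choose $e_k$ at its start and $\xi_k$ at its end. During the stage, feed the last two ports at the rates $c^v$, where $v=(e_1,\xi_1,\dots,e_k)$. Feed the first four ports with the coordinates of

$$\tfrac t2\mathbf 1\pm\sum_j\gamma_j\xi_je_j\psi_j(t),$$

where $\psi_j$ is as in (20). These arrivals use only choices already made.

As in Theorem 3, the first four cumulative arrivals stay within $O(1)$ of $t$ times the speeds of the final leaf. The last two rates never exceed that leaf's speeds. Thus $\mathrm{OPT}=O(1)$.

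3) *The accumulated error.* Suppose the last two backlogs never exceed $\sqrt N$, since otherwise we are done. Dominate each $\mu(t)$ by the mean speed vector of a distribution on leaves, and let $\bar w(t)$ be its mean of $w$.

Apply (21) to the average of these distributions over stage $k$. The total weight of the leaves not below $v$, summed over the stage, is at most $\tau_k\eta^N+\Gamma(\sqrt N+1)$.

Define $E_k=\tau_kw^{(k)}-\sum_{t\le\tau_k}\bar w(t)$, with $E_0=0$. Then

$$E_k-E_{k-1}=\xi_ke_k-\sum_{t=\tau_{k-1}+1}^{\tau_k}\big(\bar w(t)-w^{(k-1)}\big).$$

A leaf below $v$ has $w-w^{(k-1)}=\pm\gamma_ke_k+O(\eta\gamma_k)$. Any other leaf has $\|w-w^{(k-1)}\|_2=O(\gamma\eta)$, so the other leaves contribute $O(\eta)$ in total. Hence

$$E_k=E_{k-1}+(\xi_k-u_k)e_k+O(\eta)$$

for some $u_k\in[-1,1]$ that is determined before $\xi_k$ is chosen.

Choose $e_k$ within $\eta$ of a unit vector orthogonal to $E_{k-1}$, and choose $\xi_k$ with $|\xi_k-u_k|\ge1$. Since $\|E_{k-1}\|_2=O(N)$,

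$$\|E_k\|_2^2\ge\|E_{k-1}\|_2^2+1-O(\eta N).$$

For small enough $\eta$, this gives $\|E_N\|_2^2\ge N/2$. The first four backlogs at time $T$ are at least $\pm(E_N)_j-O(1)$, so one of them is $\Omega(\sqrt N)$.

The scheduler is deterministic, so all these choices define a fixed arrival sequence. Taking $N$ large completes the proof. ∎

## 5 Related Works

Guarantees under arbitrary arrivals can be grouped by their benchmark.

The first group uses *a static rate vector*. When the rates are declared, network calculus and fair queueing give deterministic delay bounds [5], [13]. For unknown rates, the closest result is that of Sharifnassab, Tsitsiklis and Golestani [3]. They bound the deviation of MaxWeight from its fluid limit by a constant multiple of the arrival fluctuation. Their constant depends on the network and its finite set of service vectors. Theorem 1 takes the burst allowances as input and depends mildly on $T$, but it is explicit and uniform over all convex regions. Proposition 2 shows that MaxWeight has no such uniform bound. The regret bound of Zhao et al. [1] uses our benchmark with an objective that has no backlog, so neither result implies the other.

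The second group uses *time-varying offline schedules*. This benchmark is stronger, and the guarantees need further assumptions. Adversarial routing typically assumes spare capacity [14], while stability at full load is known for special load-balancing systems [15]. Queue-length regret has been studied under constraints on the adversary [16]. Polytope scheduling obtains competitive total flow time with speed augmentation [17], and it remains an active subject [18], [19].

To our knowledge, none of these works gives a polylogarithmic delay ratio for arbitrary convex speed regions with unknown rates and no spare capacity.

## 6 Conclusions

For unit-size jobs and a known convex, down-closed speed region, one projection per slot keeps the maximum delay within a factor $O(\mathcal H)$ of the best static reservation, even at full load. When $L\ge\ln^2T$ and $T\ge\ln^2L$, the optimal worst-case factor is $\Theta\big(\sqrt{\ln L\cdot\ln(LT)}\big)$. Standard queue-based rules can lose a power of $T$.

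Two questions remain open. For a fixed $L\ge6$, the optimal deterministic ratio is unbounded in $T$ and is $O(\sqrt{\log T\log\log T})$, but we have not determined its order. We also do not know whether the particular regions generated by (1) admit a smaller ratio.
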